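# The Exact Preview Needed for Zero-Error Tracking of Clothoid Trajectories at the Steering Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far ahead a vehicle must see to track continuous curvature trajectories with zero error when it has the same steering limits as the planner. The vehicle moves forward at any speed, with bounded curvature and bounded change in curvature per unit length. The references consist of lines and turns that reach maximum curvature, and each Clothoid is assumed to turn the heading by at most 45° (a slightly weaker condition suffices). A deterministic controller that is locally stable and convergent, uniformly over the references, exists if and only if its preview is at least an explicit length $\ell^*$, a little over half a turning circle. With less preview, convergence from arbitrarily small errors forces a worst-case excursion proportional to the missing preview. With preview $\ell^*$, a small error $\eta$ is removed in bounded time with overshoot $O(\sqrt\eta)$. The square root is optimal for bounded settling time, and no preview gives exponential stability. In particular, $\epsilon$-trajectory tracking, which uses no preview, cannot give such a guarantee within the limits of its own planner.

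**Keywords:** nonholonomic systems, trajectory tracking, input saturation, preview control, Clothoids, lower bounds.

## 1 Introduction

Motion control of a vehicle is commonly divided between a planner, which produces an executable trajectory, and a controller, which removes the tracking error. Ferrin, Droge and Christensen [1] give such a pair. Their planner adds a time index to the continuous curvature paths of Fraichard and Scheuer [2], and their controller extends the $\epsilon$-point method of Olfati-Saber [3] so that the error converges to zero. The planner uses the maximum curvature and the maximum change in curvature, whereas the convergence theorem places no limit on the steering. This paper asks whether any controller can give zero-error tracking when the vehicle really has the planner's limits.

Input limits are usually handled by leaving a margin. The saturated trackers in [4, 5] keep the reference inputs strictly inside the limits, and the controller in [6] adds a feedback of small but positive amplitude to them. Path following for Dubins vehicles, whose curvature may jump, is treated under conditions on the reference in [7] and recently in [8]. On the negative side, Lizárraga [9] rules out regular feedback laws that stabilize all feasible references of a unicycle, but that obstruction concerns unconstrained inputs and references that may stop. None of these works determines the preview that is needed when no margin is left.

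The first contribution is a lower bound for all deterministic controllers, including discontinuous ones with memory. Let the minimum turning radius be 1, let $\lambda$ be the length of a Clothoid from zero to maximum curvature, and let $\mu$ be the angle of [2] recalled in (3). Assume $\lambda\le\pi/2$, or more generally (4). Then uniformly stable zero-error tracking requires a preview of at least

$$\ell^*=\pi+\lambda-2\mu=\pi+\tfrac{2}{15}\lambda^3+O(\lambda^5).$$

The proof constructs a slalom in which the planner copies each correction that the vehicle attempts.

The second contribution is a controller showing that $\ell^*$ is sufficient for every trajectory made of lines and the three-segment turns of [1]. On the hardest slalom, no small maneuver can remove the error in a distance below $\ell^*+2\lambda$. The controller therefore has to begin a correction before it can see where the correction will end.

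Several ideas come from earlier work. The geometry of the turn centers is that of [2]. For curves with only a curvature bound, local rigidity goes back to Dubins [10]. Saldanha and Zühlke [11] identified the critical role of curves whose heading spans exactly $\pi$, and the correction on an arc used below is a smooth form of their grafting. Treating the reference as an opponent is in the spirit of the game of two identical cars [12].

Section 2 gives the model and the geometry of the turns. Section 3 proves the lower bounds, Section 4 constructs the matching controller, and Section 5 concludes. Two technical proofs are placed in the appendices.

## 2 Preliminaries

This section describes the vehicle, the reference trajectories, and the tracking problem. The plane is identified with the complex numbers, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

### 2.1 Kinematic Model

Units are chosen so that the maximum curvature and the reference speed equal 1. The state $q=(x,\psi,\kappa)$ consists of position, heading and curvature. A path is *admissible* if $\kappa$ is Lipschitz and

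$$x'=e^{i\psi},\qquad \psi'=\kappa,\qquad |\kappa|\le1,\qquad |\kappa'|\le 1/\lambda, \tag{1}$$

where primes denote derivatives in arc length $s$. At unit speed this is the extended Dubins model of [1]. In the notation used there, $\lambda=v\kappa_{\max}^2/\sigma_{\max}$.

A *motion* $q(t)$ traverses an admissible path at any locally integrable speed $\dot s\ge0$. The last limit in (1) is per unit length, so slowing down does not produce a sharper Clothoid.

### 2.2 Continuous Curvature Trajectories

A *CCTurn* with side $\chi=\pm1$ (left or right) has three parts: a Clothoid of length $\lambda$ from curvature $0$ to $\chi$, a circular arc of length $\alpha\ge0$, and a Clothoid back to $0$. It changes the heading by $\chi(\alpha+\lambda)$.

A *CCTrajectory* $q_r(t)$, $t\ge0$, traverses line 0, turn 0, line 1, turn 1, and so on at unit speed. Line $j$ has heading $\psi_j$ and length $m_j\ge0$, and an infinite line ends the list. Turn $j$ has side $\chi_j$, arc length $\alpha_j$ and center $\Omega_j$.

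Define

$$A+iB=i+\int_0^\lambda\Big(1-\frac s\lambda\Big)e^{is^2/2\lambda}\,ds, \tag{2}$$

$$\mu=\arctan\frac AB,\quad D=2\sqrt{A^2+B^2},\quad \alpha^*=\pi-2\mu-\lambda,\quad \ell^*=\alpha^*+2\lambda. \tag{3}$$

It is assumed throughout that

$$0<\lambda<\pi\quad\text{and}\quad \alpha^*>0. \tag{4}$$

For $\lambda<\pi$, (2) gives $0<A<\lambda/2$ and $B>1$. Hence $0<\mu<\lambda/2$, $D>2$ and $\ell^*>\pi$. Condition (4) thus holds whenever $\lambda\le\pi/2$, that is, whenever a Clothoid turns the heading by at most 45°. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\lambda$.

Turn centers can be assigned to every state. Let $F$ solve

$$\frac{dF}{d\kappa}=\lambda(1+i\kappa F),\qquad F(-1)=-i, \tag{5}$$

and set

$$N_-(q)=x+e^{i\psi}F(\kappa),\qquad P_-(q)=x-e^{i\psi}\,\overline{F(\kappa)}.$$

Along any admissible path,

$$N_-'=(1+\lambda\kappa')\,e^{i\psi}(1+i\kappa F),\qquad P_-'=(1-\lambda\kappa')\,e^{i\psi}\,\overline{(1+i\kappa F)}. \tag{6}$$

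Thus $N_-$ is the center of the *next* right circle if the vehicle steers right at full rate. Likewise, $P_-$ is the center of the *previous* right circle if the vehicle has been steering out of it at full rate. Their mirror images are

$$N_+=x+e^{i\psi}\,\overline{F(-\kappa)},\qquad P_+=x-e^{i\psi}F(-\kappa).$$

Integrating along a Clothoid gives $F(0)=A-iB$. With $W=2\operatorname{Re}F$,

$$|N_{-\chi}-P_\chi|=D,\qquad N_\chi-P_\chi=W(-\chi\kappa)\,e^{i\psi}. \tag{7}$$

The first identity holds at $\kappa=0$, and both points stay fixed along a full-rate Clothoid from side $\chi$ to side $-\chi$. By (5), $W$ is smooth, $W(0)=2A$, its slope at $0$ is $2\lambda$, and $W(-1+h)=\lambda h^2+O(h^3)$.

Successive centers of a CCTrajectory are joined by the *link*

$$w_j=\Omega_j-\Omega_{j-1}=e^{i\psi_j}\big(2A+m_j+i(\chi_j-\chi_{j-1})B\big). \tag{8}$$

When the two sides differ, $w_j=Dp_j+m_je^{i\psi_j}$, where the unit vector $p_j=2e^{i\psi_j}(A+i\chi_jB)/D$ is called the *direction* of the link. It has three properties:

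- $\langle e^{i\psi_j},p_j\rangle=\sin\mu$.
- The reference leaves arc $j-1$ and enters arc $j$ with heading $p_je^{-i\chi_j\alpha^*/2}$.
- If turns $j-1$, $j$, $j+1$ alternate and $\alpha_j=\alpha^*+\beta$, then

$$p_{j+1}=p_je^{i\chi_j\beta}. \tag{9}$$

A *slalom* is a CCTrajectory with alternating sides and all $m_j=0$. Its arcs are separated by full-rate *transitions* of length $2\lambda$. The transition into turn $j$ begins at a time $T_j$, where the slalom is extended backward so that $T_0=-\lambda$.

The *straight slalom* has every $\alpha_j=\alpha^*$. Its centers are collinear by (9), and $\ell^*$ is the length of one of its turns.

### 2.3 Tracking with Preview

The tracking error is

$$E(t)=|x-x_r|+|\psi-\psi_r|+|\kappa-\kappa_r|,$$

with headings compared modulo $2\pi$. Let $K\ge1$ be a Lipschitz constant of $N_\pm$ and $P_\pm$ in this distance.

A *controller with preview* $\ell$ assigns a motion to each initial state and CCTrajectory. The motion on $[0,t]$ may depend only on the initial state and on $q_r$ restricted to $[0,t+\ell]$. No regularity is required.

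The controller is a *stable tracker* if for each $\rho>0$ there is an $\eta>0$ such that, for every CCTrajectory, $E(0)\le\eta$ implies $\sup E\le\rho$ and $E(t)\to0$.

The controller of [1] uses only the reference and its derivatives at the present time. Its $\epsilon$-point lies on the tangent and carries no information about later turns.

## 3 Lower Bounds for Zero-Error Tracking

This section first shows that a vehicle near a slalom cannot bring successive turn centers closer together than $D$. This fact is then used to construct a reference that defeats a given controller.

### 3.1 The Distance Between Turn Centers

**Lemma 1.** *There is $c_0>0$ with the following property. Let $0<\gamma\le\lambda$, and let turn $j$ of a slalom have side $\chi$ and arc length $\alpha^*+\beta$. Let $u$ be a unit vector, and let*

$$t\in[T_j+\gamma,\;T_j+2\lambda],\qquad t'\in[T_{j+1},\;T_{j+1}+2\lambda-\gamma].$$

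*If $|\beta|$, $|u-p_j|$ and $\sup_{[t,t']}E$ are all at most $c_0\gamma$, then*

$$\langle P_\chi(q(t'))-N_\chi(q(t)),\,u\rangle\ge0 .$$

The proof is given in Appendix A.

**Corollary 1.** *There is $c_1>0$, with $c_1\lambda<\min(\lambda,\alpha^*,1)$, such that if $|\beta|$ and $\sup_{[t,t']}E$ are at most $c_1\gamma$, then*

$$|N_{-\chi}(q(t'))-N_\chi(q(t))|\ge D .$$

*Proof.* By (7), $u=(N_{-\chi}-P_\chi)(q(t'))/D$ is a unit vector. The same expression on the reference equals $p_{j+1}$, so $|u-p_j|\le(K+1)c_1\gamma\le c_0\gamma$ for small $c_1$. Lemma 1 now gives $\langle N_{-\chi}(q(t'))-N_\chi(q(t)),u\rangle\ge D$. ∎

### 3.2 Generating a Slalom That Cannot Be Tracked

The construction can be understood as follows. A vehicle that is displaced forward along a straight slalom must shorten its chain of centers. It cannot shorten a link, so it must tilt one. With preview below $\ell^*$, the tilt becomes visible before the planner has to fix the next link. The planner gives that link the same tilt, which cancels the benefit.

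**Theorem 1.** *Assume (4). There is $c>0$ such that the following holds whenever*

i) *the controller has preview $\ell<\ell^*$, and*

ii) $0<\eta\le c(\ell^*-\ell)$.

*There are a slalom and an initial state with $E(0)=\eta$ for which either $\sup E>c(\ell^*-\ell)$, or $E(t_j)\ge c\eta$ along a sequence $t_j\to\infty$.*

*Proof.* Put

$$\gamma=\lambda(\ell^*-\ell)/\ell^*,\qquad \rho=c_1\gamma/(2K),$$

so that $\gamma\le\lambda$ and $2\gamma\le\ell^*-\ell$. Take $c\le1/K$ small enough that $c(\ell^*-\ell)\le\rho$.

Begin with the straight slalom, so that $p_1=p_0$. Let the initial state be $q_r(0)$ translated by $\eta p_0$. Set $t_0=0$, $t_j=T_j+\gamma$ for $j\ge1$, and

$$b_j=N_{\chi_j}(q(t_j)).$$

Since $N_{\chi_j}(q_r(t_j))=\Omega_j$,

$$|b_j-\Omega_j|\le KE(t_j). \tag{10}$$

The arcs are now revised one at a time. At stage $j\ge1$, the arcs before arc $j$ are final and all others have length $\alpha^*$. Run the controller on this reference up to time $t_j$. If $E$ has exceeded $\rho$, keep this reference, and the first alternative holds. Otherwise, change $\alpha_j$ so that

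$$p_{j+1}=\frac{b_j-b_{j-1}}{|b_j-b_{j-1}|}. \tag{11}$$

By (10), $|b_j-b_{j-1}-Dp_j|\le2K\rho$. The angle between $p_{j+1}$ and $p_j$ is therefore at most $2K\rho=c_1\gamma$, and by (9), $\alpha_j$ changes by at most this amount. The reference is altered only from the time $T_j+\ell^*-c_1\gamma$ onward, and

$$T_j+\ell^*-c_1\gamma>T_j+\gamma+\ell=t_j+\ell .$$

Hence the motion on $[0,t_j]$ is unaffected. If the process never stops, it defines one slalom on which $E\le\rho$ and (11) holds for all $j\ge1$.

Consider $r_j=\Omega_{j+1}-b_j$, for which $|r_0|=D-\eta$. Let $M=|b_j-b_{j-1}|$. Corollary 1 gives $M\ge D$, and (11) gives

$$r_j=r_{j-1}-(M-D)p_{j+1}.$$

Also $r_{j-1}=Mp_{j+1}+\Omega_j-b_j$, so $\langle r_{j-1},p_{j+1}\rangle\ge M-K\rho$. It follows that

$$|r_j|^2\le|r_{j-1}|^2-(M-D)(M+D-2K\rho)\le|r_{j-1}|^2 .$$

Thus $|r_j|\le D-\eta$ for every $j$. By (10),

$$KE(t_j)\ge|b_j-\Omega_j|\ge D-|r_j|\ge\eta. \qquad ∎$$

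The next two corollaries show that the obstruction persists if only position is measured, and that it slows convergence when a small margin is present.

**Corollary 2.** *For $\ell<\ell^*$ there is no stable tracker, even if $\sup E\le\rho$ and $E\to0$ are required only of the position error $|x-x_r|$.*

*Proof.* It suffices to show that for each $\rho>0$ there is $\rho'>0$ such that $|x-x_r|\le\rho'$ on $[t,t+1]$ implies $E(t)\le\rho$.

Suppose not, and take counterexamples with $\rho'\to0$, normalized by rigid motions. The reference moves a distance of at least $\sin1$ on $[t,t+1]$, so the vehicle covers a length of at least $1/2$. By the Arzelà–Ascoli theorem, a subsequence of these initial vehicle arcs and of the reference arcs converges together with heading and curvature.

The limiting vehicle arc lies in the limiting reference arc and starts at its endpoint. That reference arc is a graph over its initial tangent, so the two initial states coincide. This is a contradiction. ∎

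In particular, when (4) holds, no choice of $\epsilon$, gains or saturation logic makes the controller of [1] a stable tracker subject to (1). This does not contradict [1], where the steering is unconstrained.

**Corollary 3.** *Let the references be dilated by $1+\nu$, which gives the vehicle a margin in both limits. Let $\ell<\ell^*$ and $0<\eta,\nu\le c(\ell^*-\ell)$. For every controller with preview $\ell$, some reference and initial error $\eta$ give either $\sup E>c(\ell^*-\ell)$ or*

$$E(t_j)\ge c\eta-C\nu(j+1)\quad\text{at times } t_j\ge j,\qquad j=0,1,\dots$$

*Proof.* Repeat the construction with dilated lengths and times and with $\rho$ halved, computing $b_j$ from the vehicle's limits. Each dilated turn is within $O(\nu)$ of an undilated one. Hence (10) holds up to $O(\nu)$, and Corollary 1 still gives $M\ge D$.

The links now have length $(1+\nu)D$, which adds $\nu Dp_{j+1}$ to the recursion for $r_j$. Therefore $|r_j|\le D-\eta+O(\nu(j+1))$, and the last step of the proof gives the claim. ∎

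For $\nu\ll\eta$, the worst-case settling time without an excursion is thus at least of order $\eta/\nu$.

### 3.3 Limits That Hold for Every Preview

Write $q_r+\eta p$ for the translate of $q_r$ by $\eta p$.

**Theorem 2.** *Assume (4), and let $q_r$ be the straight slalom with link direction $p$.*

i) *Every motion that starts at $q_r(0)+\eta p$ and has $\sup E\le c_1\lambda$ satisfies, for all $n$,*

$$\eta\le KE(n\ell^*)+K^2\sum_{j=0}^nE(j\ell^*)^2. \tag{12}$$

ii) *For each $\tau<\ell^*+2\lambda$ there is $\rho>0$ such that no motion with $E\le\rho$ passes from $q_r(t)+\eta p$, $\eta>0$, at a time $t$ to $q_r(t+\tau)$ at time $t+\tau$.*

*Proof.* For i), let $d_j=N_{\chi_j}(q(j\ell^*))-\Omega_j$, so that $d_0=\eta p$. Corollary 1 with $\gamma=\lambda$ gives $|Dp+d_j-d_{j-1}|\ge D$. Hence

$$\langle d_j-d_{j-1},p\rangle\ge-\frac{|d_j-d_{j-1}|^2}{2D}\ge-\frac{|d_j|^2+|d_{j-1}|^2}{2}.$$

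Summing and using $|d_j|\le KE(j\ell^*)$ gives (12).

For ii), let $\gamma=\min\{\lambda,(\ell^*+2\lambda-\tau)/2\}$ and $\rho=c_1\gamma$. Choose $j$ with $T_j+\gamma\le t<T_{j+1}+\gamma$. Extend the motion backward to $T_j+\gamma$ along the translate, and forward to $T_{j+2}+2\lambda-\gamma$ along the reference. At these two ends, $N_{\chi_j}=\Omega_j+\eta p$ and $P_{\chi_{j+1}}=\Omega_{j+1}$.

Take $u$ as in the proof of Corollary 1, at time $T_{j+1}+\lambda$. Applying Lemma 1 to turns $j$ and $j+1$ gives $\langle\Omega_{j+1}-\Omega_j-\eta p,u\rangle\ge D$. This is impossible, because the vector has length $D-\eta$. ∎

By (12), removing a small error $\eta$ by a fixed time requires an overshoot of order at least $\sqrt\eta$.

Moreover, no controller satisfies $E(t)\le g(t)E(0)$ for all small initial errors with $g$ bounded and $g(t)\to0$. To see this, fix $n$ with $Kg(n\ell^*)\le1/2$ and let $\eta\to0$ in (12). Local exponential stability is therefore impossible even when the entire reference is known.

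## 4 Zero-Error Tracking with the Critical Preview

This section constructs a controller that attains the bounds of Section 3. The vehicle drives the same sequence of turns as the reference, with slightly different lengths.

### 4.1 Corrections on Arcs, Lines and Links

The *entry center* of a vehicle turn is $N_\chi$ at its start, and the *exit center* is $P_\chi$ at its end. They coincide for a CCTurn.

If a correction calls for a slightly negative arc length $\alpha$, the turn is *clipped*: the steering is reversed at $|\kappa|=\sqrt{1+\alpha/\lambda}$. This gives the required change of heading. By (7), the exit center then equals the entry center plus the *clipping term*

$$-\omega(\alpha)e^{i\psi_{\rm tip}},\qquad \omega(\alpha)=W\big(-\sqrt{1+\alpha/\lambda}\,\big), \tag{13}$$

where $\psi_{\rm tip}$ is the heading at the reversal. Set $\omega=0$ for $\alpha\ge0$. Near zero, $\omega$ is nonnegative and continuously differentiable, with size $O(\alpha^2)$ and derivative $O(|\alpha|)$.

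The vehicle enters turn $j$ with *offset* $(\theta,d)$ if its heading there is $\psi_j+\theta$ and its entry center is $\Omega_j+d$. A line is *long* if its length is at least $\alpha^*/2$, and *short* otherwise.

**Lemma 2.** *There is $C_1$ such that the following holds when $\delta=|\theta|+|d|$ is small. A vehicle entering turn $j$ with offset $(\theta,d)$ can join the reference path, changing lengths and curvatures by $O(\delta)$, in each of these cases:*

i) *Arc $j$ contains an interval of length 1 whose middle heading is the direction of $-d$ (any direction if $d=0$).*

ii) *Line $j+1$ is long.*

iii) *Line $j+1$ is short, and either $\chi_{j+1}=\chi_j$, or $m_{j+1}\ge C_1\delta$, or the sides differ and $\langle d,p_{j+1}\rangle\le0$.*

*In case i) the correction ends within that interval. In the other cases it ends within $\alpha^*/2+\lambda+O(\delta)$ of the end of turn $j$. Every decision needs a preview of at most $\max\{1,\,2\lambda+\alpha^*/2\}+O(\delta)$.*

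The proof is given in Appendix B. Note that this preview is less than $\ell^*$ for small $\delta$.

### 4.2 Stability of the Controller

The controller has a tilting phase and a closing phase. If Lemma 2 does not apply in the first turn, the vehicle tilts the next link by an angle of order $\sqrt\eta$. The sign is chosen so that Lemma 2 applies in the second turn. This choice depends on a single fact, namely whether $\alpha_1\ge\alpha^*$.

**Theorem 3.** *Assume (4). There are $\eta_0,C>0$ such that, for every $\ell\ge0$, some controller with preview $\ell$ has the following property. For every CCTrajectory and every initial state with $\eta=E(0)\le\eta_0$,*

$$\sup E\le C\big(\sqrt\eta+\max\{\ell^*-\ell,0\}\big),\qquad E(t)=0\ \text{ for }t\ge C .$$

*If $\ell\ge\ell^*$, the speed stays within $C\sqrt\eta$ of 1.*

*Proof.* For $\eta=0$ the vehicle copies the reference, so let $\eta>0$. The path is constructed first and is then given a time index.

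*Start.* If line 0 is long, join it by the lane change of Appendix B. Otherwise, bring the curvature to zero at full rate, drive straight for a length $m_0$, and enter turn 0. The offset $(\theta_0,d_0)$ is $O(\eta)$.

In each turn, use case i) of Lemma 2 at the first opportunity. If there is none, the arc is shorter than $2\pi+1$, and cases ii) and iii) are tried near its end.

*Tilting phase.* Suppose no case applies in turn 0. Then $\chi_1\ne\chi_0$ and $m_1=O(\eta)$. After a rotation and possibly a reflection, $\chi_1=-1$ and $p_1=1$. Write $\alpha_1=\alpha^*+\beta$, so that $\beta\ge-\alpha^*$. For a constant $\Lambda$ chosen below, let

$$a=\Lambda\sqrt\eta\ \text{ if }\beta\ge0,\qquad a=-\Lambda\sqrt\eta\ \text{ if }\beta<0 .$$

Leave turn 0 with heading $\psi_1+a$ and enter turn 1 immediately. By (8), the new offset is $(a,d_1)$ with

$$d_1=D(e^{ia}-1)+e_0+O(\eta). \tag{14}$$

Here $e_0=O(a^2)$ is the clipping term of turn 0, and the constant in $O(\eta)$ does not depend on $\Lambda$. The vehicle's arc in turn 0 has length $\alpha_0+a-\theta_0$, so $e_0=0$ when $a>0$ and $\eta$ is small.

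*Closing phase.* It is now shown that Lemma 2 applies in turn 1, with $\delta=O(\sqrt\eta)$.

Suppose first that $\beta>3\pi/4$. The headings on arc 1 decrease from $\alpha^*/2$ to $-\alpha^*/2-\beta$, so they cover $[-3\pi/4,0]$. By (14), the direction of $-d_1$ tends to $-\pi/2$ as $\eta\to0$. Case i) therefore applies.

Now let $\beta\le3\pi/4$. Case ii) or iii) applies at once unless line 2 is short and $\chi_2\neq\chi_1$. In that situation $p_2=e^{-i\beta}$ by (9), and

$$\langle D(e^{ia}-1),p_2\rangle=-2D\sin\frac a2\,\sin\Big(\beta+\frac a2\Big).$$

The numbers $a$ and $\beta+a/2$ have the same sign. Also, $|\beta+a/2|$ is at least $|a|/2$ and is bounded away from $\pi$. For small $\eta$, the expression is thus at most $-2D\sin^2(a/2)\le-a^2$.

If $e_0\ne0$, then $\beta\in[-\alpha^*,0)$ and $\psi_{\rm tip}=\alpha^*/2+O(|a|)$. The angle between $e^{i\psi_{\rm tip}}$ and $p_2$ is then at most $\alpha^*/2+O(|a|)<\pi/2$, so $\langle e_0,p_2\rangle\le0$ by (13). Altogether,

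$$\langle d_1,p_2\rangle\le-\Lambda^2\eta+O(\eta).$$

Fixing $\Lambda$ large and then $\eta_0$ small makes this negative, and case iii) applies.

*Size of the error.* Let $\hat q(s)$ be the resulting path, which copies the reference after joining it. The join occurs before a fixed arc length $S\ge\lambda$. The curvature profile differs from that of the reference by a bounded number of changes in length and height, each of size $O(\sqrt\eta)$.

Since $\kappa_r$ is Lipschitz, $|\hat\kappa(s)-\kappa_r(s)|=O(\sqrt\eta)$ on $[0,S]$. Integration gives the same bound for heading and position. For $s\ge S$, $\hat q(s)=q_r(s+\tau)$ with a constant $\tau=O(\sqrt\eta)$.

*Time index.* The tilt must be chosen $O(\sqrt\eta)$ before the end of arc 0. Whether $\beta\ge0$ is revealed at a distance $2\lambda+m_1+\alpha^*=\ell^*+O(\eta)$ beyond that end. This decision therefore needs a preview of $\ell^*+\Delta$ with $\Delta=O(\sqrt\eta)$, and it occurs at some $s>\lambda/2$. All other decisions need less than $\ell^*$.

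The extra preview $\Delta$ is obtained by falling behind. Let $t-s(t)$ increase linearly from $0$ to $\Delta$ on $[0,\lambda/2]$, remain constant until $t=S+1$, and change linearly to $\tau$ on $[S+1,S+2]$, where it stays. The motion $\hat q(s(t))$ uses preview $\ell^*$, has speed $1+O(\sqrt\eta)$, and equals $q_r(t)$ for $t\ge S+2$.

For $\ell<\ell^*$, wait for a time $\ell^*-\ell$ and then perform the same motion with this delay. After joining the path, recover the delay at speed 2. Since $q_r$ is Lipschitz in time, this adds $O(\ell^*-\ell)$ to the error. ∎

Theorems 1 and 3 together give the main result.

**Corollary 4.** *Under (4), a stable tracker with preview $\ell$ exists if and only if $\ell\ge\ell^*$. For $\ell<\ell^*$, the least worst-case excursion of a convergent controller is of order $\ell^*-\ell$ as the initial error tends to zero.*

### 4.3 Example

Consider a minimum turning radius of 5 m and Clothoids of length 5 m, so that $\lambda=1$. Equations (2) and (3) give $A\approx0.4959$, $B\approx1.0413$ and $\mu\approx0.4444$. The critical preview is about 16.3 m, or 3.3 s at 5 m/s.

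By Theorem 2 ii), a controller that corrects only when it can plan a return to the reference within its horizon needs a horizon of at least about 26.3 m.

## 5 Conclusion

This paper has determined the preview needed to track CCTrajectories stably and with zero error when the vehicle has the planner's limits on curvature and on change in curvature per unit length. Under condition (4), the threshold is $\ell^*=\pi+\lambda-2\mu$, the length of one turn of the straight slalom. The excursion below the threshold and the overshoot for bounded settling time have been found up to constant factors. Any extension of the guarantee in [1] to such a vehicle, stable uniformly over the references, must therefore add either preview or a steering margin.

Two cases are not settled here. The first is slow steering, where (4) fails; numerically, this begins near $\lambda=1.8$. The second is the class of all admissible references, for which Theorem 1 still applies but the sufficiency of $\ell^*$ is not proved.

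## Appendix A: Monotonicity of the Turn Centers

This appendix proves Lemma 1. By symmetry, take $\chi=-1$, $p_j=1$ and $\Omega_j=0$. By (5),

$$1+i\kappa F(\kappa)=(1+\kappa)H(\kappa),$$

where $H$ is smooth and $H(-1)=1$. In view of (6), the signs of $\langle N_-',u\rangle$ and $\langle P_-',u\rangle$ are governed by

$$g_N=\langle e^{i\psi}H(\kappa),u\rangle,\qquad g_P=\langle e^{i\psi}\,\overline{H(\kappa)},u\rangle .$$

These are first estimated on the reference.

On the incoming transition, $N_-(q_r)=0$. With $y=\operatorname{Im}x_r$, this gives

$$f:=\operatorname{Re}\big(e^{i\psi_r}(1+i\kappa_rF(\kappa_r))\big)=\cos\psi_r+\kappa_ry .$$

The function $f$ vanishes at both ends of the transition, because both centers lie on the real axis. Since $\kappa_r'=-1/\lambda$, differentiation gives $f'=-y/\lambda$ and $f''=-\sin\psi_r/\lambda$. The heading lies in $[\alpha^*/2,\,\pi/2-\mu]$, so at time $T_j+\tau$,

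$$f\ge\frac{\tau(2\lambda-\tau)}{2\lambda}\sin\frac{\alpha^*}2 .$$

Dividing by $1+\kappa_r=(2\lambda-\tau)/\lambda$ yields

$$\operatorname{Re}\big(e^{i\psi_r}H(\kappa_r)\big)\ge\frac\tau2\sin\frac{\alpha^*}2 .$$

Reflection and time reversal give the same bound for $\langle e^{i\psi_r}\overline{H(\kappa_r)},p_{j+1}\rangle$ at time $T_{j+1}+2\lambda-\tau$, and $|p_{j+1}-1|\le|\beta|$. On the arc, $H=1$ and $\cos\psi_r\ge\cos(\alpha^*/2+|\beta|)$.

Replacing the reference state by the vehicle state, and the link directions by $u$, changes these quantities by $O(c_0\gamma)$. For small $c_0$, the vehicle therefore has:

- $g_N\ge0$ from time $t$ until the reference leaves the arc;
- $g_P\ge0$ from the time the reference enters the arc until $t'$;
- $g_N,g_P\ge c_2>0$ while the reference is on the arc.

Let $[s_a,s_b]$ be the interval of arc length that the vehicle covers while the reference is on the arc. Comparing endpoints gives $s_b-s_a\ge c_3>0$. On this interval, $h=1+\kappa$ lies in $[0,c_0\gamma]$. Let its minimum $h_m$ be attained at $s_m$, where the state is $q_m$.

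Since $1\pm\lambda h'\ge0$, equation (6) gives

$$\begin{aligned}
&\langle N_-(q_m)-N_-(q(t)),u\rangle+\langle P_-(q(t'))-P_-(q_m),u\rangle\\
&\qquad\ge c_2h_m\Big(\int_{s_a}^{s_m}(1+\lambda h')\,ds+\int_{s_m}^{s_b}(1-\lambda h')\,ds\Big)\ge c_2h_m(c_3-2\lambda c_0\gamma).
\end{aligned}$$

On the other hand, (7) gives $|N_-(q_m)-P_-(q_m)|\le Ch_m^2\le Cc_0\gamma h_m$. For small $c_0$, this is no larger than the preceding bound, which proves the lemma. ∎

## Appendix B: Constructing the Corrections

This appendix proves Lemma 2.

**Case i).** By symmetry, consider a right arc. Fix a smooth, even, nonnegative function $b\not\equiv0$ supported in $[-1/4,1/4]$. Drive with $\kappa(s)=-1+\zeta b(s)$, where $\zeta\ge0$ is small and the origin of $s$ is placed so that $e^{i\psi(0)}$ is the direction of $-d$. This path is admissible.

The point $x-ie^{i\psi}$ has derivative $(1+\kappa)e^{i\psi}$. Since $\psi-\psi(0)$ is odd, the center of the circle moves by

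$$\zeta e^{i\psi(0)}\int b(s)\cos(\psi(s)-\psi(0))\,ds .$$

The modulus of this displacement is continuous in $\zeta$ and comparable to $\zeta$. Some $\zeta=O(|d|)$ therefore makes the displacement equal to $-d$, which puts the vehicle on the reference circle. The decision requires seeing only the interval of length 1.

**Case ii).** Leave turn $j$ with heading $\psi_{j+1}$, clipping it if necessary. The state is then within $O(\delta)$ of the reference state at the start of the line.

Make a lane change along the graph, over that line, of a quintic polynomial. Choose the polynomial to match the vehicle's position, heading and curvature initially, and those of the line at distance $\alpha^*/2$ from its start. Its first three derivatives are $O(\delta)$, so the path satisfies (1).

**Case iii).** Write $w,m,p$ for $w_{j+1},m_{j+1},p_{j+1}$. The vehicle uses a line of heading $\psi_{j+1}+a$ and length $\tilde m$, and it leaves turn $j+1$ with the reference heading.

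If the sides agree, a slightly negative $\tilde m$ can be realized as follows. Reverse the steering at curvature $\chi_jk$, before it reaches zero, where $W(-k)=2A+\tilde m$. The heading at the reversal takes the place of the heading of the line. By (7), formula (8) remains valid. Each adjacent Clothoid turns by $\lambda k^2/2$ less than before, and $k=O(|\tilde m|)$.

In all other situations set $k=0$. When the sides differ, treat $\tilde m$ for now as a real unknown. The vehicle's two arc lengths are

$$\alpha_j+\chi_j(a-\theta)+\frac{\lambda k^2}2,\qquad \alpha_{j+1}-\chi_{j+1}a+\frac{\lambda k^2}2 .$$

Let $e(a,\tilde m)$ be the sum of their clipping terms. The vehicle leaves turn $j+1$ on the reference exactly when

$$e^{ia}\big(w+(\tilde m-m)e^{i\psi_{j+1}}\big)-w=-d-e(a,\tilde m). \tag{15}$$

At $(a,\tilde m)=(0,m)$, the left side vanishes and has partial derivatives $iw$ and $e^{i\psi_{j+1}}$. Their determinant has modulus $2A+m\ge2A$, and $w$ is bounded. The left side therefore has a Lipschitz local inverse with uniform constants.

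Within $O(\delta)$ of this point, $e$ is continuously differentiable, with size $O(\delta^2)$ and derivative $O(\delta)$. The contraction principle gives a unique solution of (15) with $|a|+|\tilde m-m|\le C_1\delta$, for a suitable $C_1$ and small $\delta$.

It remains to check that $\tilde m\ge0$ when the sides differ. This is immediate if $m\ge C_1\delta$, so suppose $\langle d,p\rangle\le0$. If either turn is clipped, its tip heading makes an angle $\alpha^*/2+O(\delta)<\pi/2$ with $p$. Hence $\langle e,p\rangle\le0$ by (13). Taking the inner product of (15) with $p$ gives

$$D\cos a+\tilde m\,\langle e^{i(\psi_{j+1}+a)},p\rangle=D+m\sin\mu-\langle d+e,p\rangle\ge D .$$

The coefficient of $\tilde m$ is $\sin\mu+O(\delta)>0$, so $\tilde m\ge0$.

Finally, the solution does not depend on $\alpha_{j+1}$ once $\alpha_{j+1}$ exceeds a fixed multiple of $\delta$, because turn $j+1$ is then not clipped. The vehicle is on the reference path within $O(\delta)$ of the start of arc $j+1$. In cases ii) and iii), the decision is made $O(\delta)$ before the end of arc $j$ and requires a preview of at most $2\lambda+\alpha^*/2+O(\delta)$. ∎
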